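# What a Regularized FAVAR Estimates: Selecting and Identifying Correlated Factors with One Lasso Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit of the global minimizers of the $L_1$-penalized Gaussian factor likelihood in a factor-augmented vector autoregression, with no upper bound on the number of fitted factors. We assume weakly dependent sub-Gaussian errors and a fixed number of latent factors of comparable strength that load on $s\to\infty$ series. The penalty $\mu$ lies in an explicit window, which is $1\ll\mu^2\ll s$ when the number of series is at most proportional to the sample size $T$. The estimator then fits a symmetric polytope to the loading vectors and keeps one factor for each pair of vertices. If the true factors are the unique solution of this geometric problem, it finds their number and recovers each of them, even when they are correlated and the likelihood treats them as orthogonal. If they are not a solution, recovery fails. For two sectors we obtain the exact correlation threshold, about $0.92$ for equal sizes. For $r$ equal sectors with a common nonnegative correlation, the threshold is of order $r^{-1/2}$. Under minimum-loading and rank conditions, we also characterize recovery of the zero loadings. If in addition $\sqrt T/s\to0$, one least squares step makes the factor impulse responses first-order equivalent to those computed from observed factors.

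## 1 Introduction

In this paper, we determine what the lasso-penalized Gaussian likelihood estimates in a large factor-augmented vector autoregressive (FAVAR) model. Since Bernanke, Boivin and Eliasz (2005), these models have been used to trace a policy shock through many time series. Their latent factors are identified only up to rotation, so the response of a "labor market factor" has no meaning without further restrictions.

Daniele and Schnaitmann (2019) propose to let an $L_1$ penalty on the loadings supply these restrictions. In their application the penalty does three things at once. It reduces eight initial factors to five, and also returns five from a larger starting value. It attaches each factor to a sector of the economy. It also sets most loadings to zero. Their theory does not explain these findings, because it takes the number of factors as known and normalizes them to be orthogonal.

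There are reasons to doubt that the method can work. The penalty acts on single entries, and nothing in it refers to whole factors. Sector factors are typically correlated, and Hirose and Yamamoto (2014) show that with a small penalty the orthogonal lasso behaves like an orthogonal rotation, which cannot reproduce such a structure.

We show that a large panel changes the picture. Consider a global minimizer, with sub-Gaussian errors, factors of comparable strength and a penalty in the window (3.1) below. The orthogonality built into the likelihood then stops binding, and the entrywise penalty becomes a concave penalty on whole factors. We obtain four results.

1. **The limit.** However many columns it is offered, the estimator keeps a bounded number. They converge to the vertices of a polytope that minimizes an explicit criterion $J$ (Theorem 3.1).
2. **Number and identity of the factors.** Both are recovered if the true factors are the unique minimizer of $J$, and recovery fails if they are not a minimizer (Theorem 3.2). With $N$ series and $N\log N=O(T^2)$, the number $s$ of series that load on the factors may diverge arbitrarily slowly.
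3. **Zeros and impulse responses.** Under minimum-loading and rank conditions, one computable number decides, apart from a boundary case, whether the zeros are found exactly (Theorem 3.3). If they are and $\sqrt T/s\to0$, the factors can be treated as observed in the VAR. This takes one least squares step, which is unnecessary if each series loads on at most one factor (Theorem 3.4).
4. **Thresholds.** We solve the limit problem for two sectors and find the order of the threshold for many equicorrelated sectors. We also give a sufficient condition that permits cross-loadings, and a design in which too many factors are selected (Theorem 4.1).

The estimator goes back to Choi, Oehlert and Zou (2010), and Daniele, Pohlmeier and Zagidullina (2019) brought it to approximate factor models. Poignard and Terada (2023) prove support recovery with folded concave penalties for a known number of orthogonal factors and $N$ small relative to $T$. Uematsu and Yamagata (2023) treat sparse weak factors that are orthogonal and have orthogonal loading columns. Ohn, Lin and Kim (2024) select the number of factors with a sparse prior.

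Correlated factors have been recovered by rotating a preliminary estimate with a given number of factors; see Freyaldenhoven (2020), Liu et al. (2023) and, with oracle inference, Cui et al. (2026). The theory of principal components in Bai and Ng (2023) requires $s\gg N/T$. To our knowledge, no earlier result obtains the number, the identity and the zero pattern of correlated factors from one penalized likelihood, or describes its limit when recovery fails.

Several of our tools are known. Penalties on the two factors of a product induce a penalty on the product, as in Bach, Mairal and Ponce (2008) and Hoff (2017). The one induced here is a group bridge penalty (Huang et al., 2009). The criterion $J$ is a relative of $\ell_1$ dictionary learning (Gribonval and Schnass, 2010). Our condition for exact zeros adapts those of Fuchs (2004) and Zhao and Yu (2006).

Section 2 presents the model and the criterion $J$. Section 3 contains the asymptotic results, Section 4 the explicit identification conditions, and Section 5 concludes. All proofs are in the Appendix.

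We write $|x|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $\|A\|$, $\|A\|_F$, $\|A\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms. The $i$-th row of $A$, as a column vector, is $A_i$, and $A_I$ collects the rows in a set $I$. The $j$-th unit vector is $\iota_j$. The matrix $M_A$ projects on the orthogonal complement of the columns of $A$. The positive constants $c$ and $C$ may change from line to line.

## 2 Econometric modeling framework

### 2.1 Model and estimator

For $t=1,\dots,T$ we observe $x_t\in\mathbb R^N$ and a vector $g_t$ of fixed dimension, with

$$x_t=\Lambda f_t+\Lambda^g g_t+e_t,\qquad h_t=\Phi_1h_{t-1}+\dots+\Phi_ph_{t-p}+\eta_t,\qquad h_t=(f_t',g_t')'. \tag{2.1}$$

The latent vector $f_t$ has fixed, unknown dimension $r$. We normalize it so that $\mathbb E f_tg_t'=0$ and $\Sigma=\mathbb E f_tf_t'=(\rho_{jk})$ has unit diagonal. The rows of $\Lambda$ are $\lambda_i$. Let $S=\{i:\lambda_i\ne0\}$ and $s=|S|$. We speak of a *sector model* if every $\lambda_i$ has at most one nonzero entry.

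We project out the observed factors, as in Bai, Li and Lu (2016) and in the first step of the algorithm of Daniele and Schnaitmann. Unlike the latter, we leave $\Lambda^g$ unpenalized. With $G=(g_1,\dots,g_T)'$, put

$$Y=\frac{(x_1,\dots,x_T)M_G}{\sqrt T}=\Lambda F'+E,\qquad F=\frac{M_G(f_1,\dots,f_T)'}{\sqrt T}. \tag{2.2}$$

The estimator $(\tilde L,\tilde\Psi)$ is any global minimizer of

$$\mathcal L(L,\Psi)=\log\det(LL'+\Psi)+\operatorname{tr}\{YY'(LL'+\Psi)^{-1}\}+\mu\|L\|_1 \tag{2.3}$$

over $L\in\mathbb R^{N\times m}$ and diagonal $\Psi$ with entries in $[1/\kappa,\kappa]$, for a fixed $\kappa$. The number of columns $m\ge r$ is either fixed or tends to infinity at any rate. The choice $m=N$ is allowed.

We delete the zero columns of $\tilde L$ and denote the number that remain by $\tilde m$. The factor scores are $\tilde U=Y'(\tilde L\tilde L'+\tilde\Psi)^{-1}\tilde L$. Dividing each column of $\tilde U$ by its length gives the standardized factors $\hat F$. Multiplying the columns of $\tilde L$ by the same lengths gives the standardized loadings $\hat\Lambda$, with rows $\hat\lambda_i$.

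### 2.2 An equivalent problem

Define

$$\alpha=(\mu s/2)^{1/3},\qquad \tau=\alpha^2/s=\{\mu^2/(4s)\}^{1/3},\qquad B=\alpha L .$$

These quantities are used only in the analysis. The ridge regression identity gives

$$\mathcal L=\log\det\Psi+\min_{V}\Big\{\|\Psi^{-1/2}(Y-BV')\|_F^2+\tau s\|V\|_F^2+2\tau\|B\|_1\Big\}+\log\det\Big(I+\frac{B'\Psi^{-1}B}{\tau s}\Big). \tag{2.4}$$

From now on $B=\alpha\tilde L$ and $V=\tilde U/\alpha$ denote the minimizing values, with columns $b_k$ and $v_k$.

The last term in (2.4) will turn out to be negligible. Without it, nothing forces the columns of $V$ to be orthogonal. Moreover, optimizing the scale of the pair $(b_k,v_k)$ turns its penalty into $3\tau s\,(\|b_k\|_1|v_k|/s)^{2/3}$. This function has infinite slope at zero, which is why whole columns disappear.

### 2.3 The polytope criterion

Let $\nu$ be the limiting distribution of the nonzero loading vectors. For a matrix $Z=(z_1,z_2,\dots)$ with $r$ rows, rank $r$ and finitely many columns, let

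$$\|\lambda\|_Z=\min\{\|b\|_1:Zb=\lambda\}.$$

This is the norm whose unit ball is the polytope $\operatorname{conv}\{\pm z_k\}$. Define

$$J(Z)=\sum_k z_k'\Sigma z_k+2\int\|\lambda\|_Z\,d\nu(\lambda). \tag{2.5}$$

The column $z_k$ represents the factor $z_k'f_t$. If $m$ is fixed, $J$ is minimized over matrices with at most $m$ columns. Otherwise the number of columns is unrestricted.

Put

$$w_j=\int|\lambda_j|\,d\nu,\qquad d_j=w_j^{1/3},\qquad D=\operatorname{diag}(d_1,\dots,d_r),\qquad K=D\Sigma D .$$

We call $w_j$ the size of factor $j$. Among diagonal matrices, $J$ is minimized only by $D$, up to signs. Thus $D$ represents the true factors.

**Condition I.** $D$ is the only minimizer of $J$, up to the order and signs of its columns and the addition of zero columns.

## 3 Asymptotic properties

All limits are taken as $N,T\to\infty$.

**Assumption 3.1 (Data generating process).**

(i) The process $h_t$ is a fixed stable VAR whose innovations are i.i.d. with mean zero and nonsingular covariance matrix.

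(ii) The stacked vector of all $e_{it}$ equals $\mathcal A\varepsilon$ for a nonrandom matrix with $\|\mathcal A\|\le\kappa$. The entries of $\varepsilon$ are independent of each other and of $(h_t)$. They have mean zero, variance one and sub-Gaussian norm at most $\kappa$. Also, $\operatorname{Var}e_{it}=\sigma_i^2\in[1/\kappa,\kappa]$.

(iii) The entries of $\Lambda$ and $\Lambda^g$ are bounded by $\kappa$, and $s\to\infty$. The empirical distribution of $(\lambda_i)_{i\in S}$ converges weakly to a measure $\nu$ that is not supported on a proper subspace.

**Assumption 3.2 (Penalty).** $(\log N)^3=O(T)$, and

$$1+\frac sT+\frac{N\log N}{T^2}=o(\mu^2),\qquad \mu^2=o(s). \tag{3.1}$$

Part (ii) allows serial and cross-sectional correlation. Part (iii) says that every factor has strength of order $s$. If $N=O(T)$, the window (3.1) is $1\ll\mu^2\ll s$. In that case $\mu=\log N$ works for $s\asymp N^\beta$ with any unknown $\beta>0$.

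Theorems 3.1 to 3.3 hold on events whose probability tends to one, simultaneously for all global minimizers. Let $\tilde Z=(F'F)^{-1}F'V$ contain the coefficients of the estimated factors on the true ones.

**Theorem 3.1 (Limit of the regularized estimator).** Under Assumptions 3.1 and 3.2:

(a) $\tilde m=O(1)$, and the rows of $\tilde L$ outside $S$ are zero.

(b) $\|V-F\tilde Z\|=o(\tau)$ and $\max_i|\tilde ZB_i-\lambda_i|=O(\tau)$.

(c) $\|\tilde Z-Z\|=o(1)$ for some minimizer $Z$ of $J$ that has exactly $\tilde m$ columns, none of them zero.

Suppose instead that $m$ is fixed and that Assumption 3.2 is replaced by $\mu^2=o(s)$ and $(N/T+\log s)^{3/2}=o(\mu s)$. Then $\|V-F\tilde Z\|=o(1)$, and $\tilde Z$ approaches the set of minimizers of $J$, in which zero columns are now allowed.

A minimizer without zero columns cannot contain a redundant column. Part (c) therefore says that the estimator keeps one factor for each pair of vertices of an optimal polytope.

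The last statement covers penalties that tend to zero, as in Daniele and Schnaitmann (2019). In both regimes $\|\tilde L\|_1=O(s/\alpha)=o(s)$. Hence the loadings must be standardized before they can be consistent, a qualification that is missing from Theorem 3.1 of that paper.

**Theorem 3.2 (Number and identity of the factors).** Let Assumptions 3.1 and 3.2 hold.

(a) Under Condition I, $\tilde m=r$. After the columns are reordered and their signs changed,
$$\|\hat F-F\|=o(1),\qquad \max_i|\hat\lambda_i-\lambda_i|=o(1).$$

(b) If $D$ does not minimize $J$, there is a $c>0$ such that either $\tilde m\neq r$, or $\|\hat F-F\|\ge c$ for every ordering and choice of signs.

Below, the columns are ordered and signed as in part (a). To find the zeros we need one more assumption.

**Assumption 3.3 (Sparsity).** Every nonzero entry of $\Lambda$ is at least $1/\kappa$ in absolute value. For each $k$, the smallest eigenvalue of $s^{-1}\sum_{i:\lambda_{ik}=0}\lambda_{i,-k}\lambda_{i,-k}'$ is at least $1/\kappa$, where $\lambda_{i,-k}$ omits coordinate $k$.

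The second part is the classical rank condition for identification by zeros. Let $W^*$ minimize $\sum_{i\in S}\sigma_i^2W_i'K^{-1}W_i$ over matrices $W$ with rows indexed by $S$, subject to

$$W_{ik}=\operatorname{sign}\lambda_{ik}\ \text{ if }\lambda_{ik}\ne0,\qquad \sum_{i\in S}\lambda_{ij}W_{ik}=\rho_{jk}\frac{d_k}{d_j}\sum_{i\in S}|\lambda_{ij}|\ \text{ for }j\ne k. \tag{3.2}$$

Put $\chi=\max\{|W^*_{ik}|:i\in S,\ \lambda_{ik}=0\}$, with $\chi=0$ if $r=1$.

**Theorem 3.3 (Recovery of the zeros).** Let Assumptions 3.1 to 3.3 and Condition I hold. If $\limsup\chi<1$, then $\operatorname{sign}\tilde L=\operatorname{sign}\Lambda$ entry by entry. If $\liminf\chi>1$, then $\tilde L$ has a nonzero entry where $\Lambda$ has a zero. In a sector model,
$$\chi=\max_{j\ne k}|\rho_{jk}|(w_k/w_j)^{1/3}.$$

We now fit a VAR($p$) by least squares to $\sqrt T\hat F$ and $G$, and identify shocks recursively with $g_t$ ordered first. Responses of individual series use $\hat\Lambda$ and the least squares coefficients of $x_t$ on $g_t$. The *infeasible estimator* does the same with the standardized columns of $F$ in place of $\hat F$.

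When there are cross-loadings, we correct the rotation for shrinkage. Let $\hat A=Y\hat F(\hat F'\hat F)^{-1}$. Let $q_k$ minimize $\sum_i(\hat A_i'q)^2$ subject to the $k$-th entry of $q$ being one, where the sum runs over the series with $\tilde L_i\ne0$ and $\tilde L_{ik}=0$. With $Q=(q_1,\dots,q_r)$, the *corrected factors* are the standardized columns of $\hat F(Q')^{-1}$.

**Theorem 3.4 (Impulse responses).** Let Assumptions 3.1 and 3.2 and Condition I hold, and fix a horizon.

(a) The responses of the factors are consistently estimated. So are those of the observed series, uniformly in $i$.

(b) Suppose also that Assumption 3.3 holds, $\limsup\chi<1$ and $\sqrt T/s\to0$. Then the VAR coefficients, the innovation covariance matrix and the factor responses computed from the corrected factors differ from their infeasible counterparts by $o_p(T^{-1/2})$. In a sector model this holds without the correction.

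## 4 When are the true factors identified?

It remains to decide when Condition I holds. For $\theta>0$ define

$$\rho^*(\theta)=\inf_{a>0}\frac{1+a^2-\{1-\varphi_\theta(a)\}^3}{2a},\qquad \varphi_\theta(a)=(a+\theta^{-1})^{2/3}-\theta^{-2/3}. \tag{4.1}$$

**Theorem 4.1 (Identification thresholds).**

(a) *Two sectors.* In a sector model with $r=2$, let $\theta=\min(w_1/w_2,w_2/w_1)$. Condition I holds if $|\rho_{12}|<\rho^*(\theta)$. If $|\rho_{12}|>\rho^*(\theta)$, then $D$ is not a minimizer, and $J$ is minimized by a pair of factors proportional to $f_j$ and $f_k-af_j$ with $a\neq0$. Moreover, $\rho^*(\theta)\le\theta^{1/3}$, with equality for $\theta\le1/2$, and $0.9\le\rho^*(1)\le0.923$.

(b) *Any number of factors, with cross-loadings.* Condition I holds if, for every $j$,
$$\frac{1}{\rho^*(1)}\sum_{k\ne j}|\rho_{jk}|d_jd_k+3\int_{\{\lambda_j\ne0\}}(\|\lambda\|_0-1)\|D^{-1}\lambda\|_1\,d\nu\;<\;\frac1{d_j}\int_{\{\|\lambda\|_0=1\}}|\lambda_j|\,d\nu. \tag{4.2}$$

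(c) *Many sectors.* Consider $r\ge2$ sectors of equal size with common correlation $\rho\in[0,1)$. Condition I holds if $\rho<1/(11\sqrt r)$. If $\rho\ge4/\sqrt r$ and $m>r$, then $D$ is not a minimizer.

(d) *Too many factors.* Let $r=2$, $\Sigma=I$ and $m\ge3$. Let $\nu$ be uniform on the unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. Then every minimizer of $J$ has at least three nonzero columns.

Numerically, $\rho^*(1)\approx0.922$. Two sectors of equal size are therefore separated even when they are very highly correlated. A sector with one eighth of the size of the other is recovered only up to correlation $1/2$.

In a sector model, (4.2) is implied by

$$\sum_{k\ne j}|\rho_{jk}|(w_k/w_j)^{1/3}<0.9\quad\text{for all }j. \tag{4.3}$$

This also gives $\chi<0.9$. Under Assumptions 3.1 to 3.3 and (4.3), a single minimization thus delivers the number of sectors, their members and their factors. In the other direction, recovery fails as soon as one term of the sum exceeds one, because the deviation in part (a) can be applied to that pair alone.

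The failure in part (c) comes from adding a general factor that loads on all sectors. Part (d) shows that the penalty does not estimate the dimension of the factor space in general. It can count clusters of series instead.

## 5 Conclusions

In a large panel and within the window (3.1), the lasso factor likelihood fits a polytope to the loading vectors. This one fact governs how many factors it keeps and which rotation it chooses. Under explicit conditions on correlations, sizes and cross-loadings, the estimated factors are the true ones, however many columns were offered. Beyond the thresholds, the estimator converges to other combinations of the factors, and their impulse responses should not be given sector names.

Our results concern global minimizers of a nonconvex objective, and we give no guarantee for a particular algorithm. We do not treat factors whose strengths have different orders, and we prove selection of the number of factors only for diverging penalties. For three or more sectors, the exact boundary of Condition I remains open.

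# Appendix

## A Proofs

### A.1 Preliminary lemmas

Write $\Psi=\tilde\Psi=\operatorname{diag}(\psi_i)$ and $\delta=(\log N/T)^{1/2}$. Note that $\mu=2\tau^{3/2}\sqrt s$. Assumption 3.2 gives

$$\mu\to\infty,\qquad \tau\to0,\qquad \delta+s^{-1/2}=o(\tau).$$

For the bound on $\delta$ we used $\delta^3=O(1/T)$ and $1/T=o(\tau^3)$.

**Lemma A.1.** With probability tending to one, $F'F=\Sigma+o(1)$ and

$$\|E\|\le C(1+\sqrt{N/T}),\qquad \|E_S\|\le C(1+\sqrt{s/T}),\qquad \|E_I\|\le C(1+\delta\sqrt{|I|})\ \text{ for all }I, \tag{A.1}$$

$$|E'b|\le C(|b|+\delta\|b\|_1)\ \text{ for all }b\in\mathbb R^N, \tag{A.2}$$

$$\max_i|F'E_i|\le C\delta,\qquad \max_i\big||E_i|^2-\sigma_i^2\big|=o(1). \tag{A.3}$$

**Proof.** The first claim is the ergodic theorem. Every linear combination of the $e_{it}$ with a unit coefficient vector has bounded sub-Gaussian norm. For a fixed $I$, the net argument in Vershynin (2018, Section 4.4) therefore gives $\sqrt T\|E_I\|\le C(\sqrt T+\sqrt{|I|}+t)$ with probability at least $1-2e^{-t^2}$. Taking $t=\sqrt T$ gives the first two bounds in (A.1). Taking $t^2=2|I|\log N$ and a union bound gives the third.

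For (A.2), sort the entries of $b$ by absolute value and cut them into blocks of length $n=\lceil\delta^{-2}\rceil$. On each block, $E$ has norm at most $C$. The Euclidean norms of the blocks of $b$ sum to at most $|b|+\|b\|_1/\sqrt n$.

Conditionally on $(h_t)$, a union bound gives the first part of (A.3). It also shows that projecting out $G$ changes $|E_i|^2$ by $O(\delta^2)$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives $\max_i|T^{-1}\sum_te_{it}^2-\sigma_i^2|\le C\delta$. ∎

Until the proof of Theorem 3.4, all arguments are deterministic and take place on these events. Put

$$R=Y-BV',\qquad \Omega=(BB'+\tau s\Psi)^{-1}B=\Psi^{-1}B(\tau sI+B'\Psi^{-1}B)^{-1}.$$

Then $V=Y'\Omega$, and $\|\Omega\|\le(\kappa/(\tau s))^{1/2}\le C\tau/\mu$.

**Lemma A.2.** There is a matrix $W$ with $|W_{ik}|\le1$, and $W_{ik}=\operatorname{sign}B_{ik}$ whenever $B_{ik}\ne0$, such that

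$$R'\Psi^{-1}B=\tau sV,\qquad \Psi^{-1}RV=\tau W+\Omega. \tag{A.4}$$

Moreover:

(i) $V'V=B'(W+\Omega/\tau)/s$. In particular, $|v_k|^2=\{1+O(1/\mu)\}\|b_k\|_1/s$.

(ii) $|R_i|\le C$ and $|b_k|\le C\tau s|v_k|/\mu$.

(iii) If $B_i\neq0$, then $\max_k|v_k'Y_i|\ge c\tau$.

**Proof.** The gradient in $B$ of the last term of (2.4) is $2\Omega$. So (A.4) consists of the first-order conditions for $V$ and $B$. Computing $B'\Psi^{-1}RV$ from each of them gives (i).

By (A.4), $R_i'VB_i\ge\tau\psi_i\|B_i\|_1/2$. Since $Y_i=R_i+VB_i$, it follows that

$$Y_i'VB_i\ge\tau\psi_i\|B_i\|_1/2,\qquad |R_i|^2+\tau\psi_i\|B_i\|_1\le|Y_i|^2\le C.$$

The first inequality gives (iii). The second bounds $|R_i|$ and gives $|B_{ik}|\le C/\tau$. Hence $|b_k|^2\le C\|b_k\|_1/\tau\le Cs|v_k|^2/\tau$. As $\sqrt{s/\tau}=2\tau s/\mu$, this proves (ii). ∎

Define the cost of column $k$, the total cost and the fitting error by

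$$\pi_k=|v_k|^2+2\|b_k\|_1/s,\qquad \bar\pi=\sum_k\pi_k,\qquad \Delta=BV'-\Lambda F'.$$

**Lemma A.3.** In both regimes of Theorem 3.1, $\bar\pi\le\inf J+o(1)$ and $\|\Delta\|_F^2=O(\tau s)$.

**Proof.** Fix an admissible matrix $Z^0$. Let $V^0=FZ^0$, and let row $i$ of $B^0$ be a solution of $Z^0b=\lambda_i$ with minimal $\ell_1$ norm. Then $B^0V^{0\prime}=\Lambda F'$, and the cost of this pair tends to $J(Z^0)$. The last term of (2.4) is nonnegative at $B$. At $B^0$ it is $O(\log s)=o(\tau s)$. Comparing the two pairs at $\Psi=\tilde\Psi$ gives

$$\|\Psi^{-1/2}\Delta\|_F^2+\tau s\bar\pi\le\tau s\{J(Z^0)+o(1)\}+2\langle\Psi^{-1}E,\Delta\rangle. \tag{A.5}$$

It suffices to show that

$$2\langle\Psi^{-1}E,\Delta\rangle\le\tfrac12\|\Psi^{-1/2}\Delta\|_F^2+o(\tau s)(1+\bar\pi). \tag{A.6}$$

In the regime with fixed $m$, the matrix $\Delta$ has bounded rank. The left side of (A.6) is then at most $C\|E\|\|\Delta\|_F$, and $\|E\|^2=o(\tau s)$. So (A.6) holds.

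Under Assumption 3.2, we can choose $\epsilon\to0$ so slowly that $(1+N/T)\delta^2=o(\epsilon^2\tau^3s)$. Call column $k$ *large* if $\pi_k>\epsilon^2\tau^2/\delta^2$. Let $\Pi$ project on the span of the large $v_k$. Its rank $n$ is at most $\bar\pi\delta^2/(\epsilon\tau)^2$. Therefore

$$2\langle\Psi^{-1}E,\Delta\Pi\rangle\le C\sqrt n\|E\|\|\Delta\|_F\le\tfrac12\|\Psi^{-1/2}\Delta\|_F^2+o(\tau s)\bar\pi .$$

The matrix $\Delta(I-\Pi)$ involves only the other columns and $\Lambda F'$. For a column that is not large, (A.2) and Lemma A.2(ii) give

$$|E'\Psi^{-1}b_k|\,|v_k|\le C\tau s\,\pi_k/\mu+C\delta s\,\pi_k^{3/2}\le C\tau s(1/\mu+\epsilon)\pi_k .$$

By (A.2), the term $\Lambda F'$ contributes at most $C(\sqrt s+\delta s)=o(\tau s)$. This proves (A.6). Since $Z^0$ was arbitrary, the lemma follows. ∎

### A.2 Proof of Theorem 3.1

Write $V_\perp=V-F\tilde Z=M_FV$. Let $v_k^\perp$ and $z_k$ be the columns of $V_\perp$ and $\tilde Z$.

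*Step 1: the fitted polytope is nearly optimal.* We have $B\tilde Z'-\Lambda=\Delta F(F'F)^{-1}$. By Lemma A.3 and the Cauchy–Schwarz inequality,

$$\sum_{i\in S}|\tilde ZB_i-\lambda_i|=O(s\sqrt\tau)=o(s). \tag{A.7}$$

Assumption 3.1(iii) gives $\|\Lambda x\|_1\ge cs$ for all unit vectors $x$. Hence $cs\le\|B\|_1\max_k|z_k'x|+o(s)$. Since $\|B\|_1=O(s)$,

$$\max_k|z_k'x|\ge c|x|\quad\text{for all }x\in\mathbb R^r. \tag{A.8}$$

Thus the polytope of $\tilde Z$ contains a ball of radius $c$, and $\|\cdot\|_{\tilde Z}$ is Lipschitz with constant $1/c$. In particular,

$$\|\lambda_i\|_{\tilde Z}\le\|B_i\|_1+C|\tilde ZB_i-\lambda_i|.$$

Average this over $S$ and use (A.7). Weak convergence to $\nu$ is uniform over norms with a common Lipschitz constant. Together with $|v_k|^2=|Fz_k|^2+|v_k^\perp|^2$, this gives

$$J(\tilde Z)+\|V_\perp\|_F^2\le\bar\pi+o(1)\le\inf J+o(1). \tag{A.9}$$

Bounded matrices that satisfy (A.8) and have a given number of columns form a compact set, on which $J$ is continuous. This proves the last statement of the theorem. From now on Assumption 3.2 is in force.

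*Step 2: the scores lie almost in the true factor space.* Let $I$ be the set of rows outside $S$ with $B_i\ne0$. For these rows $Y_i=E_i$. Lemma A.2(iii) and (A.1) give

$$c\tau^2|I|\le\|E_IV\|_F^2\le C(1+\delta^2|I|).$$

As $\delta=o(\tau)$, we get $|I|\le C/\tau^2$, and hence $\|E_I\|\le C$. Therefore

$$\|E_{S\cup I}\|\le C(1+\sqrt{s/T})=o(\mu).$$

Now $V_\perp=M_FE'\Omega$, and the rows of $\Omega$ vanish outside $S\cup I$. We know that $\|\Omega\|\le C\tau/\mu$. By Lemma A.2(ii), also $|\Omega\iota_k|\le\kappa|b_k|/(\tau s)\le C|v_k|/\mu$. Consequently

$$\|V_\perp\|=o(\tau),\qquad |v_k^\perp|\le o(1)|v_k|\ \text{ uniformly in }k. \tag{A.10}$$

With (A.3), this gives

$$\max_i|V'E_i|=o(\tau). \tag{A.11}$$

By Lemma A.2(iii), the set $I$ is empty.

*Step 3: there are no small columns.* By (A.4), $|v_k'R_i|\le C\tau$ for all $i$ and $k$. By (A.10) and Lemma A.2(ii),

$$|z_k'F'R_i|=|v_k'R_i-v_k^{\perp\prime}R_i|\le C\tau .$$

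Applying (A.8) with $x=F'R_i$ yields

$$\max_i|F'R_i|\le C\tau. \tag{A.12}$$

The first equation in (A.4) gives $\tau sF'v_k=\sum_iF'R_iB_{ik}/\psi_i$. By (A.12) and Lemma A.2(i),

$$|z_k|\le C\|b_k\|_1/s\le C|v_k|^2 .$$

Combining this with (A.10), we get $|v_k|\le C|v_k|^2+o(1)|v_k|$. A nonzero $b_k$ has $v_k\ne0$ by Lemma A.2(i). Every retained column therefore satisfies $|v_k|\ge c$, and then $|z_k|\ge c$ as well. Since $\bar\pi=O(1)$, we obtain $\tilde m=O(1)$. This completes (a).

*Step 4: conclusion.* We have $\tilde ZB_i-\lambda_i=(F'F)^{-1}F'(E_i-R_i)$. So (b) follows from (A.3), (A.10) and (A.12).

Every subsequence has a further subsequence along which $\tilde m$ is constant and $\tilde Z$ converges. The limit has no zero column by Step 3, and it minimizes $J$ by (A.9). This proves (c). ∎

### A.3 Proofs of Theorems 3.2 to 3.4

**Proof of Theorem 3.2.** Under Condition I, Theorem 3.1(c) gives $\tilde m=r$ and, after relabeling, $\tilde Z\to D$. By Theorem 3.1(b),

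$$V=FD+o(1),\qquad B_i=\beta_i+o(1)\ \text{ uniformly in }i,\qquad\text{where }\beta_i=D^{-1}\lambda_i .$$

Since $|v_k|\to d_k$, part (a) follows.

Suppose that the conclusion of (b) fails. Then $\tilde m=r$ and $\|\hat F-F\|\to0$ along a subsequence. Any limit of $\tilde Z$ along it is a diagonal minimizer of $J$. It must equal $D$ up to signs, so $D$ is a minimizer. ∎

**Proof of Theorem 3.3.**

*Step 1: the variances.* The derivative in $\psi_i$ of the objective in (2.4) is

$$\psi_i^{-2}\{\psi_i-|R_i|^2-B_i'(\tau sI+B'\Psi^{-1}B)^{-1}B_i\}.$$

The quadratic form is $O(1/(\tau s))=o(1)$. Also $|R_i-E_i|=|VB_i-F\lambda_i|=O(\tau)$ by Theorem 3.1(b). So the braces equal $\psi_i-\sigma_i^2+o(1)$. As $\sigma_i^2\in[1/\kappa,\kappa]$, the first-order condition, including its boundary cases, gives

$$\max_i|\psi_i-\sigma_i^2|\to0. \tag{A.13}$$

*Step 2: the matrix $W^*$.* By the rank condition, (3.2) has a solution with bounded entries. Hence $s^{-1}\|W^*\|_F^2=O(1)$. The Lagrange conditions say that, for a matrix $\Xi^*$ with zero diagonal,

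$$\sigma_i^2(K^{-1}W_i^*)_k=(\Xi^*\beta_i)_k\quad\text{whenever }\lambda_{ik}=0. \tag{A.14}$$

Multiply by $\beta_{i,-k}$ and sum over these $i$. The rank condition shows that $\Xi^*$ is bounded. Solving (A.14) row by row then shows that the entries of $W^*$ are bounded.

In a sector model, take $W_i^*=\operatorname{sign}(\lambda_{ij})K\iota_j/K_{jj}$ for $i$ in sector $j$. This satisfies (3.2), and it satisfies (A.14) with $\Xi^*=0$. The formula for $\chi$ follows.

*Step 3: comparison of $W$ and $W^*$.* We have $V'R_i=\tilde Z'F'F\lambda_i+V'E_i-V'VB_i$, where $V'V=\tilde Z'F'F\tilde Z+o(\tau^2)$ and $V'V\to K$. By (A.4), (A.11) and (A.13), uniformly in $i\in S$,

$$B_i=\tilde Z^{-1}\lambda_i-\tau\sigma_i^2K^{-1}W_i+o(\tau).$$

Let $\tau\Xi$ be the off-diagonal part of $\tilde Z^{-1}D$. Put $\Xi^\circ=\Xi-\Xi^*$ and $W^\circ=W_S-W^*$. Define $\xi_{ik}=B_{ik}/\tau$ if $\lambda_{ik}=0$, and $\xi_{ik}=0$ otherwise. Subtracting (A.14) gives

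$$\xi_{ik}=(\Xi^\circ\beta_i)_k-\sigma_i^2(K^{-1}W_i^\circ)_k+o(1)\quad\text{whenever }\lambda_{ik}=0. \tag{A.15}$$

Where $\lambda_{ik}\ne0$, Assumption 3.3 and $B_i=\beta_i+o(1)$ give $\operatorname{sign}B_{ik}=\operatorname{sign}\lambda_{ik}$. So $W^\circ_{ik}=0$ there.

Write $\operatorname{avg}$ for the average over $i\in S$. Lemma A.2(i) gives $\operatorname{avg}\beta_iW_i'\to K$. By (3.2), the same holds for $W^*$. Hence $\operatorname{avg}\beta_iW_i^{\circ\prime}\to0$.

Suppose that either $\limsup\chi<1$ or $\xi=0$. In both cases $\xi_i'W_i^\circ\ge c\|\xi_i\|_1$. Multiply (A.15) by $W_{ik}^\circ$, sum over $k$ and average:

$$c\operatorname{avg}\|\xi_i\|_1+c\operatorname{avg}|W_i^\circ|^2\le o(1)(1+\|\Xi^\circ\|).$$

Multiplying (A.15) instead by $\beta_{i,-k}$ and using the rank condition gives

$$\|\Xi^\circ\|\le C\operatorname{avg}(\|\xi_i\|_1+|W_i^\circ|)+o(1).$$

The entries of $W^\circ$ are bounded. The two inequalities therefore force both averages, and then $\Xi^\circ$, to tend to zero. The same multiplication by $W^\circ_{ik}$ for a single row now gives $\max_i|W_i^\circ|\to0$.

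If $\limsup\chi<1$, then $|W_{ik}|<1$ whenever $i\in S$ and $\lambda_{ik}=0$, so $B_{ik}=0$. The rows outside $S$ vanish by Theorem 3.1(a). If instead $\xi=0$ along a subsequence, then $\chi\le1+o(1)$ along it. This proves both claims. ∎

**Proof of Theorem 3.4.** (a) By Theorem 3.2, the sample autocovariances of the estimated and observed factors converge to the autocovariances of $h_t$. The VAR estimates and the factor responses are smooth functions of these moments. The $\hat\lambda_i$ are uniformly consistent. So are the estimated loadings on $g_t$, by $\mathbb Ef_tg_t'=0$ and the union bound used for (A.3).

(b) Since $V=Y'\Omega$, we can write $\hat F=FA+\zeta$. Here $A$ and $\zeta$ are $\Lambda'\Omega$ and $E'\Omega$, with column $k$ divided by $|v_k|$.

By (A.13), $s\Omega_i=a_i+o(1)$ uniformly on $S$, for bounded nonrandom vectors $a_i$. The other rows of $\Omega$ are zero. Thus (A.1) gives

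$$\|\zeta\|^2=O(1/s+1/T)=o(T^{-1/2}),$$

and hence $A\to I$.

Let $y\in\mathbb R^T$ be a function of $(h_t)$ with $|y|=O_p(1)$. Conditional second moments give

$$\sum_{i\in S}a_iE_i'y=O_p(\sqrt{s/T}),\qquad \sum_{i\in S}|E_i'y|=O_p(s/\sqrt T).$$

Therefore $\zeta'y=o_p(T^{-1/2})$. We apply this to the shifted and truncated columns of $F$ and $G/\sqrt T$. It shows that $\zeta$ contributes $o_p(T^{-1/2})$ to every sample moment used in the VAR.

In a sector model, Theorem 3.3 makes $\Lambda'\Psi^{-1}B$ and $B'\Psi^{-1}B$ diagonal. So $A$ is diagonal, and standardization removes it. This proves the claim for sector models.

In general, $\zeta'\hat F=o_p(T^{-1/2})$ implies

$$\hat A=\Lambda\{(A')^{-1}+o_p(T^{-1/2})\}+\Theta,\qquad \Theta=E(FA+\zeta)(\hat F'\hat F)^{-1}.$$

By Theorem 3.3, the regression defining $q_k$ uses the nonrandom set $I=\{i\in S:\lambda_{ik}=0\}$. The moment bound above, (A.1) and (A.3) give

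$$s^{-1}\Lambda_I'\Theta_I=O_p\{(sT)^{-1/2}+1/s+1/T\},\qquad s^{-1}\|\Theta_I\|_F^2=O_p\{\delta^2+(1/s+1/T)^2\}.$$

Both are $o_p(T^{-1/2})$.

Put $q_k^0=A'\iota_k/A_{kk}$. Since $\Lambda_I\iota_k=0$, we get $s^{-1}\hat A_I'\hat A_Iq_k^0=o_p(T^{-1/2})$. The normal equations and the rank condition then give $q_k-q_k^0=o_p(T^{-1/2})$. Hence

$$A(Q')^{-1}=\operatorname{diag}(A_{kk})+o_p(T^{-1/2}),$$

and the claim follows as in the sector case. ∎

### A.4 Proof of Theorem 4.1

We repeatedly use the identity $\min_{t>0}(ut^2+2v/t)=3u^{1/3}v^{2/3}$.

**Lemma A.4.** Let $x$ and $y$ be unit vectors whose lines meet at the angle $\gamma\in[0,\pi/2]$. Put $H(\gamma)=\cos\gamma+\sin\gamma-1$. Then

$$(\|x\|_1-1)+(\|y\|_1-1)\ge H(\gamma).$$

**Proof.** The function $\bar H(t)=H(\min(t,\pi/4))$ is concave and nondecreasing, and it vanishes at zero. So it is subadditive.

Let $\gamma_x$ be the angle between $x$ and its nearest coordinate axis. Then $\|x\|_1\ge\cos\gamma_x+\sin\gamma_x$. If $\gamma_x>\pi/4$, we also have $\|x\|_1\ge1/\|x\|_\infty>\sqrt2$. In both cases $\|x\|_1-1\ge\bar H(\gamma_x)$.

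The nearest axes of $x$ and $y$ are equal or orthogonal. The triangle inequality for angles gives $\min(\gamma,\pi/2-\gamma)\le\gamma_x+\gamma_y$. Finally, $H(\gamma)=\bar H(\min(\gamma,\pi/2-\gamma))$. ∎

**Proof of (a).** Given $Z$, let the rows $P_1,P_2$ of $P$ solve $ZP_j=\iota_j$ with minimal $\ell_1$ norm. From $ZP'=I$ we get $ZZ'\succeq(PP')^{-1}$, with equality only if $Z=(PP')^{-1}P$. Let $\gamma$ be the angle between the lines of $P_1$ and $P_2$. By Lemma A.4,

$$J(Z)\ge\operatorname{tr}\{\Sigma(PP')^{-1}\}+2\sum_jw_j|P_j|+2H(\gamma)\min_jw_j|P_j|. \tag{A.16}$$

Choose a $2\times2$ matrix $P^\circ$ with $P^\circ P^{\circ\prime}=PP'$, in which the row with the larger value of $w_j|P_j|$ has only one nonzero entry. The right side of (A.16) equals $J(Z^\circ)$ for $Z^\circ=(P^{\circ\prime})^{-1}$.

The columns of $Z^\circ$ are multiples of $\iota_j$ and $\iota_k-a\iota_j$, for some $a$ and $\{j,k\}=\{1,2\}$. Optimizing their lengths gives

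$$3\big\{(w_j+|a|w_k)^{2/3}+w_k^{2/3}(1-2a\rho_{12}+a^2)^{1/3}\big\}. \tag{A.17}$$

So $\min J$ is the minimum of (A.17) over $j$ and $a$, and $a=0$ gives $J(D)$.

We may take $\rho_{12}\ge0$ and $a\geq0$. For $a>0$, the value (A.17) exceeds $J(D)$ exactly when $\rho_{12}$ is below the ratio in (4.1) with $\theta=w_k/w_j$. It is below $J(D)$ when $\rho_{12}$ is above that ratio. The ratio increases with $\theta$, so the smaller of the two values of $\theta$ binds.

If $|\rho_{12}|<\rho^*(\theta)$, a minimizer must have $a=0$, $PP'=D^{-2}$ and equality in (A.16). Equality forces $\|P_j\|_1=|P_j|$ and $Z=D^2P$. This is Condition I.

To evaluate $\rho^*$, write $\varrho=\theta^{1/3}$ and $\varphi=\varphi_\theta(a)\geq0$. Taylor's theorem gives

$$\tfrac23\varrho a-\tfrac19\varrho^4a^2\le\varphi\le\tfrac23\varrho a .$$

Letting $a\downarrow0$ shows that $\rho^*(\theta)\le\varrho$. The numerator in (4.1) is

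$$a^2+3\varphi-3\varphi^2+\varphi^3\ge2\varrho a+a^2\{1-(4\varrho^2+\varrho^4)/3\}.$$

The braces are nonnegative for $\theta\le1/2$, which gives equality there.

Now let $\theta=1$. The numerator increases with $\varphi$. For $a\le1$, substituting the lower bound for $\varphi$ shows that the ratio is at least

$$1-\frac a3+\frac{10a^2}{27}-\frac{5a^3}{54}+\frac{a^4}{81}-\frac{a^5}{1458}\ \ge\ 1-\frac a3+\frac{5a^2}{18}\ \ge\ 0.9 .$$

For $a\ge1$ the ratio is at least $1-(2-2^{2/3})^3/2>0.96$. At $a=1/2$ it is below $0.923$. ∎

For (b) and (c), we replace $Z$ by $DZ$ and write $\beta=D^{-1}\lambda$. The true factors then correspond to $Z=I$, and $K_{jj}=\int|\beta_j|\,d\nu$. With $\Gamma=ZZ'$,

$$J(DZ)-J(D)=\sum_{j\ne k}K_{jk}\Gamma_{jk}+\int\Big\{\sum_j|\beta_j|\Gamma_{jj}+2\|\beta\|_Z-3\|\beta\|_1\Big\}d\nu. \tag{A.18}$$

Define

$$n_j=\|\iota_j\|_Z,\qquad t_j=\Gamma_{jj}+2n_j-3,\qquad u_j=Z_j/|Z_j| .$$

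Choose vectors $p_j$ with $\|p_j\|_1=1$ and $Zp_j=\iota_j/n_j$. Then $u_k'p_j=0$ for $k\ne j$. Also $u_j'p_j=1/(n_j|Z_j|)=:1-\epsilon_j$, where $0\le\epsilon_j<1$.

**Lemma A.5.**

(i) $t_j\ge2\epsilon_j$. If all $t_j$ vanish, $Z$ is a signed permutation matrix padded with zero columns.

(ii) $2\rho^*(1)|\Gamma_{jk}|\le t_j+t_k$ for $j\neq k$.

(iii) If $|u_{jl}|\ge\sqrt3/2$, then $1-|p_{jl}|\le t_j$, and $|u_{kl}|\le\sqrt2\,t_j$ for all $k\ne j$.

(iv) If $|u_{jl}|<\sqrt3/2$, then $u_{jl}^2\le3t_j$.

**Proof.** (i) We have $t_j\ge3(1-\epsilon_j)^{-2/3}-3\ge2\epsilon_j$. If $t_j=0$, then $|Z_j|=n_j=1$ and $\|u_j\|_\infty\ge u_j'p_j=1$. So row $j$ has a single nonzero entry, equal to $\pm1$. Full row rank puts these entries in different columns.

(ii) Apply part (a), with equal sizes and correlation $\pm\rho^*(1)$, to rows $j$ and $k$ of $Z$. By (A.17), the diagonal matrix is still a minimizer at this boundary value. Dropping the other rows cannot increase $n_j$ or $n_k$. Hence $t_j+t_k\pm2\rho^*(1)\Gamma_{jk}\ge0$.

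(iii) The other entries of $u_j$ are at most $1/2$ in absolute value. So $1-\epsilon_j\le|p_{jl}|+(1-|p_{jl}|)/2$, which gives the first claim. From $u_k'p_j=0$ we get $|p_{jl}||u_{kl}|\le(1-|p_{jl}|)(1-u_{kl}^2)^{1/2}$. Therefore

$$|u_{kl}|\le(1-|p_{jl}|)\{|u_{kl}|+(1-u_{kl}^2)^{1/2}\}\le\sqrt2\,t_j .$$

(iv) We have $1-\epsilon_j\le\max\{|u_{jl}|,(1-u_{jl}^2)^{1/2}\}\le1-u_{jl}^2/6$. Now use (i). ∎

**Proof of (b).** If $\beta$ has the single nonzero coordinate $j$, the braces in (A.18) equal $|\beta_j|t_j$.

Suppose that $\beta$ has support $I$ of size $n\ge2$, and put $M=\max_l\sum_{j\in I}|u_{jl}|$. Consider a maximizing column. If Lemma A.5(iii) applies to it for some $j\in I$, then $M-1\le\sqrt2(n-1)t_j$. Otherwise Lemma A.5(iv) gives $M-1\le M^2/4\le(3n/4)\sum_{j\in I}t_j$. In both cases

$$M-1\le\tfrac32(n-1)\sum_{j\in I}t_j .$$

If $\beta=Zb$, then $\sum_{j\in I}|\beta_j|/|Z_j|=\sum_{j\in I}|u_j'b|\le M\|b\|_1$. The braces in (A.18) are therefore at least

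$$\sum_{j\in I}|\beta_j|\Big(|Z_j|^2+\frac2{M|Z_j|}-3\Big)\ge3(M^{-2/3}-1)\|\beta\|_1\ge-2(M-1)\|\beta\|_1\ge-3(n-1)\|\beta\|_1\sum_{j\in I}t_j .$$

Bound the first sum in (A.18) by Lemma A.5(ii). We obtain $J(DZ)-J(D)\ge\sum_jc_jt_j$, where $c_j>0$ is the right side of (4.2) minus its left side. Lemma A.5(i) gives Condition I. ∎

**Proof of (c).** Let $d$ be the common value of the $d_j$, and let $\mathbf 1$ be the vector of ones. Put $t=\sum_jt_j$ and $y=Z'\mathbf 1$. By (A.18),

$$d^{-2}\{J(DZ)-J(D)\}=t-\rho(\operatorname{tr}\Gamma-|y|^2).$$

For the first claim it suffices to prove

$$\operatorname{tr}\Gamma-|y|^2\le11\sqrt r\,t. \tag{A.19}$$

Since $\operatorname{tr}\Gamma\le3r+t$, this is clear if $t>r$ or $|y|^2\ge\operatorname{tr}\Gamma$. In the remaining case $\|y\|_\infty\le2\sqrt r$.

A row with $t_j>1/4$ has $\Gamma_{jj}\le3+t_j\le13t_j$.

A row with $t_j\le1/4$ has $|Z_j|\le2$, and there is a column $l=l(j)$ with $|u_{jl}|\ge1-\epsilon_j\ge7/8>\sqrt3/2$. By Lemma A.5(iii), these columns are distinct, and

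$$|Z_j|(1-\epsilon_j)=y'p_j\le|y_l|+t_j\|y\|_\infty .$$

Hence $|y_l|\ge|Z_j|-t_j(1+2\sqrt r)$, which implies $\Gamma_{jj}-y_l^2\le(4+8\sqrt r)t_j$.

Summing over all rows proves (A.19), because $\max(13,4+8\sqrt r)\le11\sqrt r$ for $r\ge2$.

For the second claim, take $P=(I,\ \mathbf 1/\sqrt r)$ and $Z=(PP')^{-1}P$. Then $n_j\le1+1/\sqrt r$ and $\Gamma=I-\mathbf 1\mathbf 1'/(2r)$. Therefore

$$d^{-2}\{J(DZ)-J(D)\}\le2\sqrt r-\{1+(r-1)\rho\}/2 .$$

This is negative when $4/\sqrt r\le\rho<1$. ∎

**Proof of (d).** Three columns along the three given directions, with optimal lengths, give $J/3\le3^{1/3}<1.443$.

Let $Z$ have two columns, and let $a_1,a_2$ be the rows of $Z^{-1}$. Let their lines meet at the angle $\pi/2-\epsilon$, so that $|z_k||a_k|=1/\cos\epsilon$. Let $\gamma_k\in[0,\pi/6]$ be the distance from the polar angle of $a_k$ to the nearest multiple of $\pi/3$. Then

$$\int|a_k'\lambda|\,d\nu=\tfrac23|a_k|\cos\gamma_k,\qquad \gamma_1+\gamma_2\le\pi/6+\epsilon .$$

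It follows that

$$J(Z)/3\ge(2/3)^{2/3}\,\frac{\cos^{2/3}\gamma_1+\cos^{2/3}\gamma_2}{\cos^{2/3}\epsilon}.$$

If $\epsilon\ge\pi/6$, the fraction is at least $2$. Otherwise, since $\cos^{2/3}$ is concave and decreasing, its numerator is at least $\cos^{2/3}(\pi/6)+\cos^{2/3}\epsilon$. In both cases

$$J(Z)/3\ge(2/3)^{2/3}\{1+\cos^{2/3}(\pi/6)\}>1.456 .$$

So no matrix with two nonzero columns is a minimizer. ∎
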